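# No Choice of Scalar Hessian Approximations Gives Descent Gradient Methods a Uniform Termination Bound in Four or More Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly convex quadratic in $n$ variables can be minimized exactly by $n$ descent gradient steps, each based on a suitable scalar approximation of the Hessian. We show that, for $n\ge4$, no bound depending only on $n$ holds for smooth uniformly convex functions, even when the scalars are chosen with full knowledge of the objective. For every large $N$, we construct a $C^\infty$ function of four variables whose Hessian is within $1/N$ of the identity. From an open set of starting points, no $N$ gradient steps with step sizes in $[-N,N]$ come closer than $N^{-CN^2}$ to its minimizer. This covers all descent steps and the Barzilai–Borwein, SM and MSM methods. In five variables, we obtain functions with condition number at most $\kappa$ on which every sequence of descent gradient steps from a given point needs $\Omega(\sqrt{\log\kappa/\log\log\kappa})$ iterations to halve the error. The two examples are solved exactly by two and three Dai–Liao steps, respectively, with suitably chosen step lengths and positive parameters.

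## 1. Introduction and Overview of Related Results

Consider the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $\mu I\preceq\nabla^2f\preceq LI$ and $\mu>0$. Let $x^*$ be the minimizer and $\kappa=L/\mu$. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

A quasi-Newton method that replaces the Hessian by a scalar matrix $\gamma_kI$ is a gradient method:

$$x_{k+1}=x_k-h_kg_k,\qquad h_k=\alpha_k\gamma_k^{-1}. \tag{2}$$

We call $h_k$ the step size. A step is a *descent step* if $f(x_{k+1})\le f(x_k)$. Standard choices of $\gamma_{k+1}$ are

$$\frac{s_k^Ty_k}{s_k^Ts_k},\qquad \frac{y_k^Ty_k}{s_k^Ty_k},\qquad \frac{2\,[f(x_{k+1})-f(x_k)-g_k^Ts_k]}{\|s_k\|^2}. \tag{3}$$

The first two are due to Barzilai and Borwein (BB) [2]. The third defines the SM method [3] and its modification MSM [4], which enlarges the backtracking step by a factor of at most $5/4$. All three lie in $[\mu,L]$.

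The Dai–Liao (DL) conjugate gradient method [5] takes $x_{k+1}=x_k+\alpha_kd_k$, where $d_0=-g_0$ and

$$d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=\frac{g_k^Ty_{k-1}-t_k\,g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad t_k>0. \tag{4}$$

Ivanov et al. [1] determine $t_k$ by equating the direction (4) with a scalar quasi-Newton direction, and propose such unification as a general principle. This leads to the question of whether the two classes have comparable power when their parameters are chosen in the best possible way.

On quadratics, both classes terminate in $n$ steps. For conjugate gradients this is the theorem of Hestenes and Stiefel [6]. For (2), take $\alpha_k=1$ and let $\gamma_k$ run through the eigenvalues of the Hessian in decreasing order. Each step annihilates one component of the error and shrinks the remaining ones, so all the steps are descent steps; see [7, 8]. This property lies behind many step size rules [9–11].

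For a general $f$, the condition $x_N=x^*$ consists of $n$ equations in the $N$ unknowns $h_0,\dots,h_{N-1}$. One might therefore expect that some number $N(n)$ of well-chosen descent steps always suffices, at least to reduce the error by a fixed factor. We show that this is false.

Earlier lower bounds do not decide the question (Table 1). Those valid for all step sizes use more variables than steps. Those valid in a fixed dimension choose the function after the method has been specified. Here the dimension is fixed and the step sizes are chosen after the function. No quadratic can serve as an example in this setting, and we know of no earlier lower bound for it that exceeds the dimension.

**Table 1.** Lower bounds for the iteration (2).

| Step sizes | Dimension | Chosen first | Reference |
|---|---|---|---|
| Arbitrary | Grows with the number of steps | Function | [12, 13] |
| Exact line search | Fixed | Method | [14] |
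| Predetermined schedule | Fixed | Method | [15] |
| Predetermined schedule | Unrestricted | Method | [16] |
| Arbitrary descent steps | 4 or 5 | Function | This paper |

The contributions are as follows. Here $N$ is any sufficiently large integer, and $C,c>0$ are absolute constants.

1. For $n\ge4$, there are a function with $\|\nabla^2f-I\|\le1/N$ and an open set of starting points such that $\|x_N-x^*\|\ge N^{-CN^2}$ whenever all $|h_k|\le N$ (Theorem 1). Failure to terminate persists under small perturbations of $\nabla f$ (Corollary 1).
2. From one of these starting points, two suitably chosen DL steps reach $x^*$ exactly (Theorem 2).
3. For $n\ge5$ and large $\kappa$, halving the error can require $c\sqrt{\log\kappa/\log\log\kappa}$ descent gradient steps, however they are chosen, on a problem that three DL steps solve exactly (Theorem 3 and Corollary 2).

The construction uses the fact that a surface with boundary carries functions without critical points. This is an elementary case of Phillips' submersion theorem [17], and we give the function we need explicitly. Smooth convex functions with prescribed behavior at successive scales were used for other counterexamples by Bolte and Pauwels [18]. Our proofs do not depend on the results of either paper.

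Section 2 constructs the objective, and Section 3 analyzes the gradient iterations on it. Section 4 makes the comparison with the DL method. Section 5 treats ill-conditioned problems, and Section 6 states what remains open.

## 2. Construction of the Objective Function

A gradient step can reach $x^*=0$ only from a point where $\nabla f(x)$ is parallel to $x$. Every sphere about the origin contains such points, so the iterates must be kept away from them.

We confine the iterates near the product of an axis and a cone over a long helix. Each step extends the accessible part of the helix by a bounded amount. Some steps also move the iterate off the cone, close to the axis. Any substantial move of this kind brings the iterate much closer to the origin, and there the function is designed to tolerate a larger deviation.

Throughout, $N\ge N_0$ for a sufficiently large absolute constant $N_0$, and $\ell=10N$. The letters $C,c$ and the symbol $O(\cdot)$ refer to absolute constants. A quantity is *polynomially bounded* if its size is at most $N^C$.

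### 2.1. A Function without Critical Points

Fix smooth functions $m,a,b$ on $(0,\infty)$, independent of $N$, such that:

- $0\le m\le1$, with $m=1$ on $(0,1]$ and $m=0$ on $[2,\infty)$;
- $a(r)=r$ on $(0,3]$ and $a(r)=-1/r$ on $[4,\infty)$;
- $b\ge0$, with $b=1$ on $[3,4]$ and $b=0$ outside $(2,5)$.

For $r>0$ and $\theta\in\mathbb R$, put

$$\psi(r,\theta)=a(r)\cos\big(m(r)\theta\big)+b(r)\theta. \tag{5}$$

We regard $(r,\theta)$ as polar coordinates, without identifying angles that differ by $2\pi$.

**Lemma 1.** *The Cartesian gradient of $\psi$ equals $\lambda(\cos\varphi,\sin\varphi)$, where $\lambda>0$ and $\varphi$ are smooth real functions of $(r,\theta)$ with the following properties:*

(a) $|\varphi|\le|\theta|+\pi$;

(b) $(\lambda,\varphi)=(1,0)$ *for* $r\le1$, *and* $(\lambda,\varphi)=(r^{-2},\theta)$ *for* $r\ge5$;

(c) $\lambda\ge c\,\ell^{-3}$ *for* $r\le7$ *and* $|\theta|\le\ell$.

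*Proof.* Let $P=\partial_r\psi$, $Q=r^{-1}\partial_\theta\psi$ and $u=m\theta$. In complex notation, the gradient is $(P+iQ)e^{i\theta}$. We have

$$\begin{aligned}
P&=\cos u-rm'\theta\sin u, & Q&=-m\sin u &&(r\le2),\\
P&=a'+b'\theta, & Q&=b/r &&(r\ge2).
\end{aligned} \tag{6}$$

Suppose that $r\le2$ and $P+iQ=-te^{-iu}$ with $t\ge0$. The imaginary parts give $(t+m)\sin u=0$. Since $m=0$ implies $u=0$, it follows that $\sin u=0$. The real parts then give $1=-t$, a contradiction.

For $r\ge2$ we have $Q\ge0$. If $Q=0$, then $b=b'=0$ and $r\notin[3,4]$, so $P=a'>0$.

Thus $P+iQ$ never vanishes. Let $\lambda$ be its modulus, and let $\vartheta$ be its continuous argument, normalized by $\vartheta=-\theta$ for $r\le1$. The first observation gives $|\vartheta+m\theta|<\pi$ for $r\le2$. At $r=2$ we have $P+iQ=1$, and hence $\vartheta=0$. The second observation now gives $0\le\vartheta<\pi$ for $r\ge2$, and $\vartheta=0$ for $r\ge5$. Therefore $\varphi=\theta+\vartheta$ satisfies (a) and (b).

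For (c), fix a small absolute constant $c_1>0$. First let $r\le2$. If $m\le c_1\ell^{-2}$, then $|u|\le c_1/\ell$ and $P\ge1/2$. Otherwise (6) gives

$$|\sin u|\le C\ell^2\lambda,\qquad |\cos u|\le\lambda+C\ell|\sin u|,$$

so $1\le C\ell^3\lambda$.

Now let $2\le r\le7$. If $b>c_1\ell^{-2}$, then $Q\ge c\,\ell^{-2}$. Otherwise $r\notin[3,4]$, so $a'\ge1/49$. Since $b\ge0$ and $b''$ is bounded, we have $(b')^2\le Cb$. Hence $P\ge1/98$. □

### 2.2. Separation of the Sheets

A third coordinate will separate the angles that differ by $2\pi$. For $0<\eta\le1/(N\ell)$, define

$$E(\theta,\sigma)=\big(\cos\theta,\ \sin\theta,\ \eta(2\ell+\theta+\sigma)\big)\in\mathbb R^3.$$

The map $(r,\theta,\sigma)\mapsto w=rE(\theta,\sigma)$ is a diffeomorphism from $\{r>0,\ |\theta|<\ell,\ |\sigma|<1\}$ onto an open cone $\Omega\subset\{w_3>0\}$. Indeed, $w$ determines $r$, the sum $\theta+\sigma$, and $\theta$ modulo $2\pi$. We use the closed double cones

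$$\Gamma(T,S)=\{rE(\theta,\sigma):\ r\in\mathbb R,\ |\theta|\le T,\ |\sigma|\le S\}. \tag{7}$$

**Lemma 2.** *There are numbers $\eta=N^{-C_1}$ and $M=N^{C_2}\ge N^3$, with $C_1,C_2$ absolute, and odd functions $\Psi\in C^\infty(\mathbb R^3)$ and $\chi\in C^\infty(\mathbb R^3\setminus\{0\})$, with $\chi$ positively homogeneous of degree zero, such that the following hold for $0\le T\le\ell-2$ and $0\le S\le1/3$.*

(i) *If $v\in\Gamma(T,S)$ and $\|v'-v\|\le\|v\|/M$, then $v'\in\Gamma(T+N^{-2},S+N^{-2})$.*

(ii) *For $\|w\|\le1/4$, we have $\nabla\Psi(w)=E(0,0)$.*

(iii) *For $\|w\|\ge7$, we have $\Psi(w)=-\chi(w)/\|w\|$. Moreover, $\chi(w)=\operatorname{sign}w_3$ near every nonzero point of $\Gamma(T,S)$.*

(iv) *If $w\in\Gamma(T,S)$ and $\|w\|\le7$, then $\nabla\Psi(w)\in\Gamma(T+4,S+N^{-2})$ and $\|\nabla\Psi(w)\|\ge1/M$.*

(v) *The value, gradient and Hessian of $\Psi$ have norm at most $M$ on $\{\|w\|\le7\}$. The same holds for $\chi$ on the unit sphere.*

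*Proof.* On $\Omega$, write $q=2\ell+\theta+\sigma$ and set

$$B_1=2\ell rq,\qquad B_2=r\lambda(2\ell+\varphi)\sigma,\qquad B_3=\frac{1-(1+\eta^2q^2)^{-1/2}}{\eta^2r}.$$

Take a fixed smooth partition of unity $\nu_1(r)+\nu_2(r)+\nu_3(r)=1$. We require that $\nu_1=1$ for $r\le1/2$ and $\nu_1=0$ for $r\ge1$, and that $\nu_3=0$ for $r\le5$ and $\nu_3=1$ for $r\ge6$. Put

$$B=\nu_1B_1+\nu_2B_2+\nu_3B_3,\qquad \widetilde\Psi=\psi+\eta^2B.$$

Direct substitution gives

$$\widetilde\Psi(w)=E(0,0)^Tw\quad(r\le1/2),\qquad \widetilde\Psi(w)=-1/\|w\|\quad(r\ge6). \tag{8}$$

We compute $\nabla\widetilde\Psi$ for $1/2\le r\le7$. By Lemma 1(c), the derivatives of $B$ of order at most two in $(r,\theta,\sigma)$ are polynomially bounded, uniformly in $\eta$. The function $\sigma=w_3/(\eta r)-2\ell-\theta$ has derivatives $O(\ell)$ with respect to $w_1$ and $w_2$. Hence

$$(\partial_1\widetilde\Psi,\partial_2\widetilde\Psi)=\lambda(\cos\varphi,\sin\varphi)+O(\eta^2N^C),$$

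with $C$ independent of $\eta$. Using Lemma 1(b) on the supports of $\nu_1$ and $\nu_3$, we also find

$$\partial_3\widetilde\Psi=\frac{\eta}{r}\,\partial_\sigma B=\eta\lambda\big(2\ell+\varphi+\nu_3\sigma+O(\eta^2\ell^3)\big).$$

By Lemma 1(a) and (c), these formulas can be written as $\nabla\widetilde\Psi=\lambda'E(\varphi',\sigma')$, where

$$|\lambda'/\lambda-1|+|\varphi'-\varphi|+|\sigma'-\nu_3\sigma|\le\eta^2N^C. \tag{9}$$

Choose $C_1$ so that $\eta\le1/(N\ell)$ and the right side of (9) is at most $N^{-2}$. Then

$$|\varphi'|\le|\theta|+4,\qquad |\sigma'|\le|\sigma|+N^{-2},\qquad \lambda'\ge c\,\ell^{-3}. \tag{10}$$

Next, take a smooth cutoff $\omega(\theta,\sigma)$ with compact support in $\{|\theta|<\ell,\ |\sigma|<1\}$, equal to one on $\{|\theta|\le\ell-1,\ |\sigma|\le1/2\}$, and with first and second derivatives $O(1)$. Extend $\omega$ evenly and $\widetilde\Psi$ oddly to $-\Omega$. Let $\omega$ and $\omega\widetilde\Psi$ vanish outside $\Omega\cup(-\Omega)$. With a fixed smooth $\zeta_0$ equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$, define

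$$\Psi(w)=\zeta_0(\|w\|)\,E(0,0)^Tw+\big(1-\zeta_0(\|w\|)\big)\,\omega\widetilde\Psi,\qquad \chi=\omega\operatorname{sign}w_3.$$

These functions are smooth and odd, and (ii) is immediate. On $\Omega$, the inequality $\|w\|\ge7$ implies $r\ge6$, so (8) gives (iii). By (8), $\Psi=\widetilde\Psi$ wherever $\omega=1$. Since $\nabla\Psi$ is even, (8) and (10) give (iv) when $C_2$ is large.

Now that $\eta$ is a fixed power of $N$, all the quantities in (v) are polynomially bounded. Finally, a relative change of at most $1/M$ in a nonzero $v\in\Gamma(T,S)$ changes its coordinates $\theta$ and $\sigma$ by $O(1/(\eta M))$. Thus (i) and (v) also hold when $C_2$ is large. □

### 2.3. The Function on $\mathbb R^4$

Write $x=(\tau,z)\in\mathbb R\times\mathbb R^3$. For $0<\rho\le1/7$ and $\tau\ne0$, let

$$F(x,\rho)=\Psi\Big(\frac{z}{\rho\tau}\Big).$$

By Lemma 2(iii),

$$F(x,\rho)=-\frac{\rho\tau\chi(z)}{\|z\|}\qquad\text{when }\|z\|\ge7\rho|\tau|. \tag{11}$$

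This formula extends $F$ smoothly to all $x\ne0$. The function $F$ is homogeneous of degree zero in $x$. Set

$$\varepsilon=M^{-85N},\qquad \delta=M^{-100N^2},\qquad \rho(R)=M^{-6N}R^{-1/(20N)}. \tag{12}$$

Then

$$M^{-11N}\le\rho(R)\le M^{-N}\qquad\text{for }\delta\le R\le1/\delta. \tag{13}$$

Take a smooth function $\zeta$ equal to one on $[\delta,1/\delta]$ and to zero outside $[\delta/2,2/\delta]$, with $|\zeta|+|R\zeta'|+|R^2\zeta''|\le C$. The objective is

$$f(x)=\tfrac12\|x\|^2+\varepsilon\,\zeta(\|x\|)\,\|x\|^2F\big(x,\rho(\|x\|)\big). \tag{14}$$

**Lemma 3.** *The function (14) is $C^\infty$ and satisfies $\|\nabla^2f-I\|\le M^{-60N}$. Its minimizer is $0$, and $f(0)=0$.*

*Proof.* We claim that, on $\|x\|=1$, the derivatives of $F$ of order at most two with respect to $x$ and $\log\rho$ are bounded by $CM\rho^{-2}$.

If $\|z\|\le7\rho|\tau|$, then $|\tau|\ge1/2$. The first and second derivatives of $z/(\rho\tau)$ are then $O(1/\rho)$, and the claim follows from Lemma 2(v). Otherwise $\|z\|\ge\rho$, and (11) gives the bound $CM\rho/\|z\|^3\le CM\rho^{-2}$.

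On the support of $\zeta$, the bounds (13) hold up to a factor of two. By homogeneity, the Hessian of the second term in (14) therefore has norm at most $C\varepsilon M^{1+22N}\le M^{-60N}$. That term vanishes near the origin, which proves the other assertions. □

In particular, $\|x\|/2\le\|\nabla f(x)\|\le2\|x\|$.

## 3. Analysis of the Gradient Iterations

For $0\le k\le N$, put

$$\Gamma_k=\Gamma\Big(5k+1,\ \frac{k+1}{4N}\Big),\qquad e_k=(k+1)N^{k/N}M^{-2}.$$

The parameters of these cones lie in the range allowed by Lemma 2, and $e_k\le1/(8M)$. Define

$$\mathcal R_k=\big\{x=(\tau,z)\ne0:\ \operatorname{dist}(z,\Gamma_k)\le e_k\,\rho(\|x\|)\,|\tau|\big\}. \tag{15}$$

The next lemma controls all admissible step sizes at once.

**Lemma 4.** *Let $k<N$, $x\in\mathcal R_k$ and $\delta\le\|x\|\le1/\delta$. For every $|h|\le N$, the point $x'=x-h\nabla f(x)$ belongs to $\mathcal R_{k+1}$ and satisfies*

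$$M^{-97N}\|x\|\le\|x'\|\le(1+2N)\|x\|. \tag{16}$$

*Proof.* The upper bound follows from Lemma 3. Write $x'=(\tau',z')$ and $\rho=\rho(\|x\|)$. Let $G=\nabla_xF(x,\rho)$, with the second argument held fixed. All other terms obtained by differentiating (14) are multiples of $x$, so

$$\nabla f(x)=Ax+\varepsilon\|x\|^2G \tag{17}$$

for a scalar $A$. Homogeneity gives $G^Tx=0$. The distance from the origin to the line $x+\mathbb R\nabla f(x)$ is consequently $\varepsilon\|x\|^3\|G\|/\|\nabla f(x)\|$.

In each case below we first show that

$$\|G\|\ge\rho/\|x\|. \tag{18}$$

This gives $\|x'\|\ge\varepsilon\rho\|x\|/2\ge M^{-97N}\|x\|$. In particular, $\rho'=\rho(\|x'\|)$ is defined.

**Case 1: $\|z\|>7\rho|\tau|$.** By (15), the distance from $z$ to $\Gamma_k$ is at most $\|z\|/(56M)$. Lemma 2(i) gives $z\in\Gamma_{k+1}$. By (11) and Lemma 2(iii), we have $F=\pm\rho\tau/\|z\|$ near $x$, with a fixed sign.

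The first component of $G$ has modulus $\rho/\|z\|$, which proves (18). Its last three components form a multiple of $z$. Hence $z'$ is a multiple of $z$, so $z'\in\Gamma_{k+1}$ and $x'\in\mathcal R_{k+1}$.

**Case 2: $\|z\|\le7\rho|\tau|$.** Here $\|x\|\le2|\tau|$. The point $w=z/(\rho\tau)$ satisfies $\|w\|\le7$ and $\operatorname{dist}(w,\Gamma_k)\le1/(8M)$.

If $\|w\|\le1/4$, we apply Lemma 2(ii). Otherwise a nearest point of $\Gamma_k$ has norm at least $1/8$, and we apply Lemma 2(i) followed by (iv). In both situations,

$$\nabla\Psi(w)\in\Gamma\Big(5k+5+N^{-2},\ \frac{k+1}{4N}+2N^{-2}\Big),\qquad \frac1M\le\|\nabla\Psi(w)\|\le M. \tag{19}$$

Differentiation gives

$$G=\Big(-\frac{w^T\nabla\Psi(w)}{\tau},\ \frac{\nabla\Psi(w)}{\rho\tau}\Big).$$

Thus $\|G\|\ge1/(M\rho\|x\|)$, and (18) follows because $M\rho^2\le1$. The same formula can be rewritten as

$$G=-\frac{w^T\nabla\Psi(w)}{\tau^2}\,x+\frac{(0,u)}{\rho\tau},\qquad u=\nabla\Psi(w)+\rho^2\big(w^T\nabla\Psi(w)\big)w.$$

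The relative difference between $u$ and $\nabla\Psi(w)$ is at most $49\rho^2\le1/M$. By (19) and Lemma 2(i), we obtain $u\in\Gamma_{k+1}$ and $\|u\|\le2M$.

Set $v=\varepsilon\|x\|^2u/(\rho\tau)$. By (17), there is a real number $p$ such that

$$\tau'=p\tau,\qquad z'=pz-hv,\qquad v\in\Gamma_{k+1},\qquad \|v\|\le\frac{4M\varepsilon\|x\|}{\rho}. \tag{20}$$

We distinguish two subcases according to the size of $hv$.

*Case 2a: $\|hv\|\le M^{-2}\rho|\tau'|$.* The upper bound in (16) gives

$$\rho\le(1+2N)^{1/(20N)}\rho'\le N^{1/N}\rho'.$$

Since $\Gamma_k$ is a double cone, (15) and (20) imply

$$\operatorname{dist}(z',\Gamma_k)\le(e_k+M^{-2})\rho|\tau'|\le e_{k+1}\rho'|\tau'|.$$

As $\Gamma_k\subset\Gamma_{k+1}$, we conclude that $x'\in\mathcal R_{k+1}$.

*Case 2b: $\|hv\|>M^{-2}\rho|\tau'|$.* By (12), (13) and (20),

$$\|x'\|\le2|\tau'|+\|hv\|\le\frac{3M^2\|hv\|}{\rho}\le\frac{12NM^3\varepsilon}{\rho^2}\|x\|\le M^{-60N}\|x\|.$$

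The definition of $\rho(\cdot)$ now gives $\rho'\ge M^3\rho$. Since $-hv\in\Gamma_{k+1}$,

$$\operatorname{dist}(z',\Gamma_{k+1})\le\|pz\|\le7\rho|\tau'|\le7M^{-3}\rho'|\tau'|\le e_{k+1}\rho'|\tau'|.$$

Again $x'\in\mathcal R_{k+1}$. □

**Theorem 1.** *There are absolute constants $N_0$ and $C$ with the following property. For all $N\ge N_0$ and $n\ge4$, there exist $f\in C^\infty(\mathbb R^n)$ with*

$$(1-1/N)I\preceq\nabla^2f\preceq(1+1/N)I$$

*and a nonempty open set $U\subset\{1<\|x-x^*\|<2\}$ such that, for every $x_0\in U$ and all $h_0,\dots,h_{N-1}\in[-N,N]$, the iterates (2) satisfy*

$$\|x_k-x^*\|\ge\delta=N^{-CN^2},\qquad 0\le k\le N. \tag{21}$$

*Proof.* For $n=4$, take the function (14) and

$$U=\{x=(\tau,z):\ 1<\|x\|<2,\ z\in\operatorname{int}\Gamma_0\}.$$

This set contains $(1,E(0,0))$ and is contained in $\mathcal R_0$. By induction, Lemma 4 gives $x_k\in\mathcal R_k$ and

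$$\delta\le M^{-97Nk}\le\|x_k\|\le2(1+2N)^k\le1/\delta$$

for $0\le k\le N$. Since $M=N^{C_2}$, this proves (21) with $C=100C_2$.

For $n>4$, add half the squared norm of the remaining variables. The first four coordinates then evolve exactly as before. □

**Corollary 1.** *Let $f$ and $U$ be as in Theorem 1, and let $x_0\in U$.*

(a) *The bound (21) holds for every sequence of descent gradient steps. It also holds, without any descent requirement, for the scalars (3) with $\gamma_0=1$ and $0<\alpha_k\le5/4$.*

(b) *Suppose that $\tilde f$ is differentiable and $\|\nabla\tilde f-\nabla f\|\le\delta^2$ everywhere. Then the first $N$ gradient iterates for $\tilde f$, with any $|h_k|\le N$, stay at distance at least $\delta/2$ from every stationary point of $\tilde f$.*

*Proof.* (a) For $g=\nabla f(x)\ne0$, uniform convexity gives

$$f(x-hg)\ge f(x)-h\|g\|^2+\tfrac14h^2\|g\|^2.$$

A descent step therefore has $0\le h\le4$. The scalars (3) are at least $1/2$, so they give $0<h_k\le5/2$.

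(b) Run (2) on $f$ and on $\tilde f$ with the same step sizes. The distances $\Delta_k$ between the iterates satisfy $\Delta_0=0$ and $\Delta_{k+1}\le(1+2N)\Delta_k+N\delta^2$. Hence $\Delta_k\le(1+2N)^N\delta^2\le\delta/4$. Every stationary point of $\tilde f$ lies within $2\delta^2$ of $x^*$, so (21) proves the claim. □

**Remark 1.** The failure to terminate is thus stable with respect to both the starting point and the objective. It occurs although the number of free step sizes is arbitrarily larger than the number of equations.

## 4. Comparison with the Dai–Liao Method

We now give the DL method the same freedom: its parameters may be chosen with knowledge of $f$. The symbol $o(1)$ refers to $N\to\infty$.

**Theorem 2.** *For the function (14) and $x_0=(1,E(0,0))\in U$, there are parameters*

$$\alpha_0=\tfrac12,\qquad t_1=\tfrac12+o(1),\qquad \alpha_1=2+o(1)$$

*for which the DL method makes two descent steps and gives $x_2=x^*$.*

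*Proof.* Let $\Pi$ be the plane spanned by $(1,0)$ and $(0,E(0,0))$, with orthonormal coordinates $(\tau,r)$. Consider points of $\Pi$ with $r>7\rho(\|x\|)|\tau|$ and $\delta\le\|x\|\le1/\delta$. As in Case 1 of Lemma 4, the gradient at such a point lies in $\Pi$, and $G=(-\rho/r,\ \rho\tau/r^2)$. Writing $\wedge$ for the determinant in $\Pi$, we obtain from (17)

$$W(x):=x\wedge\nabla f(x)=\varepsilon\rho(\|x\|)\,\|x\|^4/r^2>0.$$

By Lemma 3, $x_1=x_0-g_0/2=x_0/2+o(1)$, so this formula applies at both $x_0$ and $x_1$. Since $\rho(\|x_1\|)/\rho(\|x_0\|)\to1$, the number

$$\beta_1=-W(x_1)/W(x_0)$$

equals $-1/4+o(1)$. For $d_1=-g_1+\beta_1d_0$, the identity $x_1\wedge d_0=x_0\wedge d_0=-W(x_0)$ gives

$$x_1\wedge d_1=-W(x_1)-\beta_1W(x_0)=0.$$

Moreover, $d_1=-x_1/2+o(1)$. Hence $x_1+\alpha_1d_1=0$ for some $\alpha_1=2+o(1)$. Both steps decrease $f$.

Finally, $\|x_0\|^2=2+o(1)$, so

$$g_1^Ty_0=-\tfrac12+o(1),\qquad g_1^Ts_0=-\tfrac12+o(1),\qquad d_0^Ty_0=1+o(1). \tag{22}$$

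Solving (4) for $t_1$ gives $t_1=1/2+o(1)$. □

**Remark 2.** Since $\|y_0\|^2/(s_0^Ty_0)=1+o(1)$, this parameter satisfies the safeguard $t_1\ge0.26\,\|y_0\|^2/(s_0^Ty_0)$ used in [1].

## 5. Application to Ill-Conditioned Problems

Theorem 1 concerns very high accuracy on a well-conditioned function. With one more variable, it yields a lower bound for any fixed reduction of the error.

**Theorem 3.** *For all $N\ge N_0$ and $n\ge5$, there exist a point $X_0$ and a function $\hat f\in C^\infty(\mathbb R^n)$, with $\mu I\preceq\nabla^2\hat f\preceq2I$ and $2/\mu\le N^{CN^2}$, such that the following hold.*

(a) *Every sequence of $N$ descent gradient steps from $X_0$ satisfies*

$$\hat f(X_N)-\min\hat f\ \ge\ (1-1/N)\big(\hat f(X_0)-\min\hat f\big). \tag{23}$$

(b) *With suitable positive $\alpha_k$ and $t_k$, the DL method reaches the minimizer from $X_0$ in three descent steps.*

*Proof.* It suffices to treat $n=5$. Further variables can be added as in Theorem 1 and started at zero. With $f$ from (14) and $x_0$ from Theorem 2, put

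$$\hat f(x,\xi)=f(x)+\frac\mu2\xi^2,\qquad \mu=\frac{\delta^2}{N^2},\qquad X_0=(x_0,\xi_0),\qquad \xi_0=\frac\delta\mu.$$

The Hessian bounds hold, $\min\hat f=0$, and $\hat f(X_0)\le3+N^2/2$.

(a) Write $X_k=(x_k,\xi_k)$. The iteration splits as

$$x_{k+1}=x_k-h_kg_k,\qquad \xi_{k+1}=(1-h_k\mu)\xi_k.$$

We show by induction that $0\le h_k\le20$ for $k<N$. Suppose this holds for the preceding steps. Then $0<\mu\xi_k\le\delta$, and Theorem 1 gives $\|g_k\|\ge\delta/2$. The descent condition and uniform convexity imply

$$0\ge\hat f(X_{k+1})-\hat f(X_k)\ge-h_k\big(\|g_k\|^2+\mu^2\xi_k^2\big)+\tfrac14h_k^2\|g_k\|^2.$$

Since $\mu^2\xi_k^2\le4\|g_k\|^2$, this forces $0\le h_k\le20$.

It follows that

$$\frac{\hat f(X_N)}{\hat f(X_0)}\ge\frac{(N^2/2)(1-20\mu)^{2N}}{3+N^2/2}\ge1-\frac6{N^2}-40N\mu\ge1-\frac1N.$$

(b) Use the same $\alpha_0$, $\beta_1$ and $\alpha_1$ as in Theorem 2. The fifth components of the gradients and directions are $O(\delta)$. Hence (22) remains valid, and $\beta_1$ again corresponds to a parameter $t_1=1/2+o(1)$.

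After two steps, $X_2=(0,\xi_2)$, where

$$\xi_1-\xi_0=-\delta/2,\qquad \xi_2-\xi_1=-\big(3/2+o(1)\big)\delta.$$

Both steps decrease $\hat f$. The gradient $\hat g_2=(0,\mu\xi_2)$ satisfies $\hat g_2^T(\hat g_2-\hat g_1)=\mu\,\hat g_2^T(X_2-X_1)$. Thus $t_2=\mu$ gives $\beta_2=0$, and $\alpha_2=1/\mu$ gives $X_3=0$. □

**Corollary 2.** *For $n\ge5$ and all sufficiently large $\kappa$, there are a smooth uniformly convex function with condition number at most $\kappa$ and a starting point from which every sequence of descent gradient steps needs at least*

$$c\sqrt{\frac{\log\kappa}{\log\log\kappa}}$$

*iterations to halve the error in the objective value.*

*Proof.* Apply Theorem 3 with $N=\big\lfloor\sqrt{\log\kappa/(C\log\log\kappa)}\big\rfloor$. For large $\kappa$, this choice satisfies $N\ge N_0$ and $CN^2\log N\le\log\kappa$. □

**Remark 3.** Fix $n\ge5$ and $N\ge n$, and consider the smallest relative error attainable by $N$ descent gradient steps. It is zero for every strictly convex quadratic. Its supremum over smooth uniformly convex functions and starting points is one, as follows by applying Theorem 3 with arbitrarily large horizons.

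## 6. Conclusion

On quadratics, scalar Hessian approximations share the $n$-step termination of conjugate gradient methods. On smooth uniformly convex functions of four or more variables, descent gradient steps admit no termination bound depending only on the dimension. From five variables on, they admit no such bound even for halving the error. The obstruction lies in the form of the iteration (2), so no improved formula for $\gamma_k$ and no monotone line search can remove it. On the same examples, a single nonzero conjugate gradient coefficient does remove it.

The results have three limits. First, the function depends on the horizon $N$, and we do not claim that termination fails forever. Second, we do not cover unrestricted steps that increase the objective: Theorem 1 requires $|h_k|\le N$, and Theorem 3 requires descent. Third, we do not claim that the dimensions four and five, or the growth rate in Corollary 2, are optimal.
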